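# Tolerance Is Not Sample Size: One-Way Functions Separate Attribute-Efficient SQ and PAC Learning over a Family of Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Feldman (2014) calls a statistical query (SQ) algorithm attribute-efficient if its tolerance is inverse polynomial in the VC dimension, on the grounds that tolerance measures the number of examples. We determine how far this correspondence holds. Assuming one-way functions secure against circuits, we construct a class of halfspaces of VC dimension 1 and a family of distributions over $\{0,1\}^n$ for which it fails. A polynomial-time SQ algorithm learns the class exactly with constant tolerance, yet every polynomial-time PAC algorithm needs $n^{\Omega(1)}$ examples even for weak learning. More generally, for $R$ and $1/\tau$ up to a small power of $n$, a problem solved by $R$ rounds of queries of tolerance $\tau$ can require $\Omega(R\log n/\tau^2)$ examples in polynomial time. This is tight. Earlier lower bounds concerned answering an adversary's queries, whereas ours applies to every efficient way of solving the learning problem. The restriction to a family is necessary: for deterministic SQ algorithms that work over all distributions, we prove that the correspondence holds up to polynomial factors and a logarithm of the number of queries.

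## Background

A learning algorithm is attribute-efficient if irrelevant variables have almost no effect on the number of examples it needs (Blum, 1992). One way to formalize this is to allow $\mathrm{poly}(r,\log n)$ examples when the target depends on $r$ of the $n$ variables. Another is to allow a number polynomial in the VC dimension. Feldman (2014) proposed studying the question in the SQ model of Kearns (1998). There, a query $\phi:\{0,1\}^n\times\{-1,1\}\to[-1,1]$ may be answered by any number within the tolerance $\tau$ of $\mathbf E_{x\sim\mathcal D}[\phi(x,f(x))]$. One query costs about $1/\tau^2$ examples, so he defined attribute-efficient SQ learning by requiring $1/\tau$ to be polynomial in the VC dimension.

For this definition to serve its purpose, an attribute-efficient SQ algorithm should yield an attribute-efficient PAC algorithm. The cost of one query does not settle this, because the algorithm may ask $q=\mathrm{poly}(n)$ queries adaptively. If they come in $R$ non-adaptive batches, or *rounds*, then drawing a fresh sample for each round takes $O(R\log q/\tau^2)$ examples. Differential privacy gives the alternative bound $\tilde O(\sqrt q/\tau^2)$ (Dwork et al., 2015; Bassily et al., 2016). Both bounds can be polynomial in $n$ at constant tolerance.

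Hardt and Ullman (2014) and Steinke and Ullman (2015) showed that polynomially many examples are needed to *answer* adaptive queries. Their queries come from an adversary who holds secret information about the distribution. A PAC learner is in a much better position. It runs the SQ algorithm itself and knows everything that algorithm knows, and it may ignore the queries and find a hypothesis in some other way. We know of no earlier lower bound that applies to such a learner (see App. A).

## Tolerance and the Number of Examples

Queries and hypotheses are represented by circuits. An SQ algorithm must succeed for every sequence of valid answers. Our hardness results use the following standard assumption.

**Definition 1** *A key length $\lambda=\lambda(n)$ is* secure *if there are $\mathrm{poly}(n)$-time computable functions $F_K:\{0,1\}^\lambda\to\{-1,1\}$, indexed by $K\in\{0,1\}^\lambda$, such that oracle circuits of size $\mathrm{poly}(n)$ have advantage $n^{-\omega(1)}$ in distinguishing $F_K$, for random $K$, from a random function.*

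If one-way functions secure against polynomial-size circuits exist, then $\lceil n^\delta\rceil$ is secure for every constant $\delta>0$. If subexponentially secure ones exist, then some $\lambda=\log^{O(1)}n$ is secure (Goldreich et al., 1986; Håstad et al., 1999). We call $(\lambda,R,\tau)$ *admissible* if $\lambda$ is secure, $R\ge3$, $\tau\le10^{-3}$ and $\lambda,R,1/\tau\le n^{1/1500}$. We have not optimized the constants.

We prove (in App. C) the following separation.

**Theorem 2** *Let $(\lambda,R,\tau)$ be admissible and let $n$ be large. There are a class $\mathcal C$ of VC dimension 1 and a family $\mathcal F$ of distributions over $\{0,1\}^n$ with the following properties.*

1. *A deterministic polynomial-time SQ algorithm learns every $f\in\mathcal C$ over every $\mathcal D\in\mathcal F$ with error $0$. It uses $R$ rounds and at most $n$ queries of tolerance $\tau$.*
2. *For an absolute constant $c>0$, every polynomial-time learner given $cR\log n/\tau^2$ examples has expected error at least $1/2-O(n^{-1/70})$ on some $f\in\mathcal C$ and $\mathcal D\in\mathcal F$.*

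*The class can be chosen to consist of conjunctions, and hence of halfspaces. Alternatively, it can be chosen to consist of functions of $O(\lambda^2)$ variables.*

Drawing a fresh sample for each round matches the lower bound up to a constant factor, in all three parameters at once.

Taking $\tau=10^{-3}$ and $R=\lfloor n^{1/1500}\rfloor$ gives constant tolerance against $n^{\Omega(1)}$ examples. This separates the two notions of attribute efficiency as defined by VC dimension. The conjunctions are not sparse, but the second form of the class handles the definition by relevant variables. Under subexponential security it has $r=\log^{O(1)}n$. The lower bound is necessarily computational, since a class of VC dimension 1 can be learned from $O(1/\epsilon)$ examples in unbounded time.

Theorem 2 follows from a way of hiding an arbitrary string in the irrelevant variables. Statistical queries can read the string, but a small sample cannot. The queries in the next statement concern unlabeled points.

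**Theorem 3** *Let $(\lambda,R,\tau)$ be admissible, let $n$ be large and let $\ell\le\sqrt n$. There is a randomized map from strings $s\in\{0,1\}^\ell$ to distributions $P_s$ over strings of $o(n)$ bits with the following properties.*

1. *A deterministic polynomial-time algorithm always recovers $s$ using $R$ rounds and $o(n)$ queries of tolerance $\tau$ to $P_s$.*
2. *For some $m=\Omega(R\log n/\tau^2)$ and all $s,s'$, polynomial-size circuits have advantage $O(n^{-1/70})$ in distinguishing $m$ samples of $P_s$ from $m$ samples of $P_{s'}$. The probability includes the randomness of the map.*

The proof is in App. B. We split $s$ into shares held by $N$ parties, and each sample contains the record of one random party. The records are noisy linear measurements of hidden vectors. A fingerprinting argument shows that any valid answers to suitable queries about these vectors depend detectably on the records of $\Omega(\log n/\tau^2)$ parties.

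Detecting this dependence normally takes a secret tracing key, which our algorithm cannot have. We instead place a fresh, very noisy copy of the tracing key in every sample, multiplied by the bits of the parties' decryption keys. The algorithm can then *ask the oracle* which parties were traced and what their keys are. In a small sample, these copies reveal almost nothing about the parties who are absent.

Finally, the keys open the traced parties' records for the next stage. Subtracting those records exposes directions that their measurements miss, so the next answers must expose new parties. Eventually the algorithm holds more shares than a small sample can provide.

## When the correspondence holds

The family in Theorem 2 cannot be replaced by the set of all distributions, or by a single efficiently samplable one. We prove this in App. D.

**Theorem 4** *Let $\mathcal A$ be a deterministic polynomial-time SQ algorithm that makes at most $q\ge2$ queries of tolerance $\tau\le1/2$.*

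1. *If $\mathcal A$ learns $\mathcal C$ with error $1/4$ over every distribution, then $\mathcal C$ can be learned with error $\epsilon$ over every distribution from $\tilde O(\log q/(\tau^4\epsilon))$ examples.*
2. *If $\mathcal A$ learns $\mathcal C$ with error $\epsilon$ over a family $\mathcal F$, then the same can be done with $O(\log(q/\tau)/\tau^4)$ labeled and $\mathrm{poly}(q,1/\tau)$ unlabeled examples.*

*Both learners run in time $\mathrm{poly}(n,1/\tau,1/\epsilon)$ and succeed with probability at least $2/3$.*

Part 1 justifies Feldman's definition in the distribution-independent setting, where he posed his question about sparse halfspaces. We do not address that question here. Part 2 is essentially the argument of Feldman (2012). It shows that what the learner in Theorem 2 lacks is unlabeled data.

Theorem 2 is tight in terms of rounds when $R$ is a small power of $q$. In terms of $q$ alone, the exponent remains undetermined.

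**Problem 5** *Can a class of constant VC dimension, learnable over a family of distributions in polynomial time with $q$ queries of constant tolerance, require $q^{1/2-o(1)}$ examples in polynomial time?*

## Appendix A. Lower Bounds for Answering Adaptive Queries

Assuming one-way functions, Steinke and Ullman (2015), improving on Hardt and Ullman (2014), showed that an efficient mechanism needs $\Omega(\sqrt q)$ samples to answer $q$ adaptive queries. Lyu and Talwar (2024) obtained bounds for a bounded domain that include the factor $\log q/\tau^2$, up to a $\log(1/\tau)$ loss. In these works the analyst knows the distribution. Elder (2016) asked what happens without that advantage, and proved bounds for mechanisms based on the posterior mean. Nissim et al. (2023) removed the analyst's prior knowledge under public-key assumptions, but their analyst has private coins.

Each of these works concludes that some query is answered incorrectly. In Theorem 3 the analyst is public and deterministic, and its *output* is hidden from every efficient algorithm. Our exponent of $q$ is much smaller than theirs.

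We use several known ideas. Tracing comes from fingerprinting codes (Boneh and Shaw, 1998), here in score-function form (Cai et al., 2023). Repeatedly tracing and excluding parties is the strategy of Hardt and Ullman (2014). Excluding parties by publishing their shares is due to Naor and Pinkas (2000), and we use a noisy real-valued analogue. Decatur et al. (1999) and Servedio (2000) obtained gaps between statistical and computational sample complexity by spreading a secret over many examples. The new step is to carry out both tracing and exclusion through queries of large tolerance, with no secret held by the algorithm and with samples of polynomial length.

## Appendix B. Proof of Theorem 3

Set
$$N=\lfloor n^{1/70}\rfloor,\quad k=N^{64},\quad \sigma=N^{-4},\quad \beta=N^{-12},\quad \rho=N^{-19},$$
$$h=\left\lfloor\frac{\ln N}{256\tau^2}\right\rfloor,\quad \Delta=\left\lceil\frac h{4900}\right\rceil,\quad p=\left\lfloor\frac{R-1}2\right\rfloor,\quad m=p\Delta-1 .$$
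For large $n$ we have $\lambda,R,1/\tau\le N^{1/20}$, $h\ge3000\ln N$ and $p\Delta+h\le N^{1/4}$. Also $m=\Omega(R\log n/\tau^2)$. Norms are Euclidean or operator norms, $\mathsf{sign}(0)=1$, and we identify bits with signs when convenient.

**Tables.** For $0\le b\le p\Delta$, a *table of order $b$* is the following random object. Let $d=b+h$. Let $\Gamma$ be an $N\times d$ matrix of independent standard Gaussians, and obtain $L$ by rounding its entries to multiples of $N^{-2}$. Thus $\|L-\Gamma\|\le1/N$. Write $L_i,\Gamma_i$ for the rows and put $\Sigma=LL^\top+\sigma^2I$.

Independently for each $t\in[k]$, draw standard Gaussian vectors $\mu^t\in\mathbb R^d$ and $\xi^t\in\mathbb R^N$, and let
$$w^t=L\mu^t+\sigma\xi^t,\qquad \psi^t=\mathrm{clip}\big(N^{-10}\,\Sigma^{-1}w^t\big).$$
Here clip truncates each coordinate to $[-1,1]$. Let $\bar w^t_i$ be $w^t_i$ truncated to $[-N^2,N^2]$ and rounded to a multiple of $\sigma$. The *record* of party $i$ is $(\bar w_i^t)_{t\in[k]}$. For nonempty $I\subseteq[k]$, the *score* of party $i$ is
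$$\alpha_i(I)=\frac1{|I|}\sum_{t\in I}\psi^t_i .$$

**Tracing queries.** Suppose the algorithm knows $L$ and the records of a set $B$ of $b$ parties, and that the submatrix $L_B$ with these rows has rank $b$. Let $L_B^+=L_B^\top(L_BL_B^\top)^{-1}$. Then $\Pi=I-L_B^+L_B$ is the orthogonal projection onto the $h$-dimensional space $\ker L_B$. If $B=\emptyset$, all terms involving $L_B^+$ are zero.

Compute from $L_B$ an orthogonal rational basis of this kernel, and let $\nu_1,\dots,\nu_h$ be its normalization. On a sample that contains a uniformly random $i\in[N]$ and the record of $i$, define
$$\phi_{l,t}=\mathsf{sign}\langle L_i,\nu_l\rangle\cdot\mathsf{sign}\big(\bar w^t_i-\langle L_i,L_B^+\bar w^t_B\rangle\big),\qquad l\in[h],\ t\in[k].\tag{1}$$
Normalization does not affect signs, so these queries can be computed exactly in polynomial time. Let $I_l$ be the set of $t$ for which the answer to $\phi_{l,t}$ is at least $3\tau$.

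Call the table *good for $B$* if $L_B$ has rank $b$ and, for every choice of valid answers, the following hold:

- every $I_l$ has at least $k/N$ elements;
- at least $\Delta$ parties $i\notin B$ satisfy $\max_l|\alpha_i(I_l)|\ge\beta$.

**Lemma 6** *For each fixed $B$ of size $b$, a table of order $b$ is good for $B$ with probability at least $3/4$.*

**Proof** Write $Z^t=\Pi\mu^t$ and $z^t=Z^t/\|Z^t\|$. We first show that the following all hold with probability $1-o(1)$.

(a) All rows satisfy $\|L_i\|\le N^{1/4}$, and $\|Lv\|\ge\|v\|$ for all $v$. The matrix $L_B$ has rank $b$, and $\|L_B^+\|\le N$.

(b) For all $t$, we have $\|\mu^t\|,\|\xi^t\|\le N$ and $\sqrt h/2\le\|Z^t\|\le2\sqrt h$.

(c) For each $l$, at least $k/N$ indices $t$ have $\langle\nu_l,Z^t\rangle\ge\sqrt{\ln N}$.

(d) For every $I\subseteq[k]$ with $|I|\ge k/N$, the average of $Z^t$ over $I$ has norm at most $2\sqrt{\ln N}$.

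(e) For all $l$ and $t$, the average over $i\in[N]$ of $\mathsf{sign}\langle\Gamma_i,\nu_l\rangle\,\mathsf{sign}\langle\Gamma_i,z^t\rangle$ is within $\tau/2$ of $\frac2\pi\arcsin\langle\nu_l,z^t\rangle$. Moreover, at most $\tau N/4$ indices $i$ have $\min\{|\langle\Gamma_i,\nu_l\rangle|,|\langle\Gamma_i,z^t\rangle|\}\le2/N$.

A standard Gaussian $g\in\mathbb R^a$ satisfies $\Pr[\|g\|\ge\sqrt a+x]\le e^{-x^2/2}$. This gives the bounds on $\|L_i\|$, $\|\mu^t\|$ and $\|\xi^t\|$. Since $\mathbf E\|\Gamma^\top\Gamma/N-I\|_F^2=d(d+1)/N=o(1)$, the least singular value of $L$ exceeds $1$ with probability $1-o(1)$.

For $b\ge1$, the mean of the inverse Wishart distribution gives $\mathbf E\,\mathrm{tr}(\Gamma_B\Gamma_B^\top)^{-1}=b/(h-1)=o(N)$. So with probability $1-o(1)$ the least singular value of $\Gamma_B$ is at least $N^{-1/2}$, and that of $L_B$ is at least $1/N$. This proves (a).

Given $L$ with $L_B$ of rank $b$, the $Z^t$ are independent standard Gaussians in $\ker L_B$. By the Chernoff bound for $\chi^2_h$, the bounds on $\|Z^t\|$ fail for some $t$ with probability at most $2ke^{-0.3h}=o(1)$. This completes (b). The event in (c) has probability $N^{-1/2-o(1)}$ for each $t$, so (c) follows from the Chernoff bound and a union bound over $l$.

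For (d), fix a set $I$ of size $a\ge k/N$. The norm of the average over $I$ exceeds $\sqrt{h/a}+\sqrt{3\ln N}$ with probability at most $N^{-3a/2}$, and this threshold is below $2\sqrt{\ln N}$. There are at most $(ek/a)^a\le(eN)^a$ such sets, and $\sum_{a\ge1}(e/\sqrt N)^a=o(1)$.

For (e), condition on $\Gamma_B$ and all the $\mu^t$. This fixes $\nu_l$ and $z^t$, while the other rows remain independent standard Gaussians. For each such row the product of signs has mean $\frac2\pi\arcsin\langle\nu_l,z^t\rangle$, and the minimum is at most $2/N$ with probability $O(1/N)$. We have $(b+1)/N=o(\tau)$ and $N\tau^2\ge N^{0.9}$. Hoeffding's inequality and a union bound over the $hk$ pairs now give (e).

Assume (a)–(e). The rest of the argument is deterministic.

*The answers.* The vector $\eta^t=\bar w^t-L\mu^t$ has norm at most $2\sigma N$, because $\|w^t\|\le N^2$ and so no truncation occurs. The argument of the second sign in (1) equals
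$$\langle L_i,Z^t\rangle+\eta^t_i-\langle L_i,L_B^+\eta^t_B\rangle .$$
The last two terms total at most $2\sigma N(1+N^{5/4})\le1/N$ in absolute value. After division by $\|Z^t\|\ge1$, the whole expression is therefore within $2/N$ of $\langle\Gamma_i,z^t\rangle$. Also $|\langle L_i-\Gamma_i,\nu_l\rangle|\le1/N$.

By (e), the mean of $\phi_{l,t}$ is within $\tau$ of $\frac2\pi\arcsin\langle\nu_l,z^t\rangle$, and every valid answer is within $2\tau$ of that value. For $x\in[0,1]$ we have $\frac2\pi x\le\frac2\pi\arcsin x\le x$. An index $t$ counted in (c) has $\langle\nu_l,z^t\rangle\ge\sqrt{\ln N}/(2\sqrt h)\ge8\tau$, so it lies in $I_l$. Hence $|I_l|\ge k/N$.

Conversely, $t\in I_l$ implies $\langle\nu_l,z^t\rangle\ge\tau$, and so $\langle\nu_l,Z^t\rangle\ge\tau\sqrt h/2\ge\sqrt{\ln N}/33$. Let $M_l$ be the average of $Z^t$ over $I_l$. Using (d), we obtain
$$\langle\nu_l,M_l\rangle\ge\sqrt{\ln N}/33,\qquad\|M_l\|\le2\sqrt{\ln N}.\tag{2}$$

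*The scores.* Since $\|\Sigma^{-1}w^t\|\le\sigma^{-2}N^2=N^{10}$, no clipping occurs in $\psi^t$. Put $A=L^\top L+\sigma^2I$. The identity $L^\top\Sigma^{-1}=A^{-1}L^\top$ gives
$$N^{10}\sum_i\psi_i^tL_i=A^{-1}L^\top w^t=\mu^t-\sigma^2A^{-1}\mu^t+\sigma A^{-1}L^\top\xi^t .$$
By (a), both $\|A^{-1}\|$ and $\|A^{-1}L^\top\|$ are at most $1$, so the right side is within $2\sigma N$ of $\mu^t$. Now apply $\Pi$, which annihilates $L_i$ for $i\in B$, and average over $I_l$:
$$\Big\|M_l-N^{10}\sum_{i\notin B}\alpha_i(I_l)\,\Pi L_i\Big\|\le2\sigma N .$$

Let $J$ be the set of $i\notin B$ with $\max_l|\alpha_i(I_l)|\ge\beta$. Let $Q$ be the orthogonal projection onto the span of $\{\Pi L_i:i\in J\}$. The terms with $i\notin J$ have total norm at most $N^{10}\beta N^{5/4}=o(1)$, so $\|M_l-QM_l\|=o(1)$. By (2),
$$2\sqrt{\ln N}\,\|Q\nu_l\|\ge\langle Q\nu_l,M_l\rangle=\langle\nu_l,QM_l\rangle\ge\sqrt{\ln N}/33-o(1).$$
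Thus $\|Q\nu_l\|\ge1/70$ for every $l$, and
$$|J|\ge\mathrm{tr}\,Q\ge\sum_l\|Q\nu_l\|^2\ge h/4900 .$$
Since $|J|$ is an integer, $|J|\ge\Delta$. ■

**Hints.** A *payload* is an array $y=(y_{i,u})$ with entries in $\{-1,0,1\}$, where $i\in[N]$ and $0\le u\le\lambda$. Given a table and a payload, a *hint* consists of independent random signs $g^t_{i,u}$, for all $t,i,u$, with
$$\mathbf E\,g^t_{i,u}=\rho\,y_{i,u}\,\psi^t_i .$$

**Lemma 7** *Fix any table, a set $I$ with $|I|\ge k/N$, and a party $i$ whose payload row is $(1,K)$ with $K\in\{-1,1\}^\lambda$. There are $\lambda+2$ non-adaptive queries about a random hint, depending only on $I$ and $i$, from whose valid answers an algorithm either outputs $K$ or gives up. It does not give up if $|\alpha_i(I)|\ge\beta$.*

**Proof** Let $\alpha=\alpha_i(I)$ and $T_u=(\rho|I|)^{-1}\sum_{t\in I}g^t_{i,u}$. This variable has mean $y_{i,u}\alpha$ and variance at most $N/(\rho^2k)=N^{-25}$. By Chebyshev's inequality, $|T_u-y_{i,u}\alpha|<\beta/4$ with probability at least $1-16/N\ge7/8$.

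Ask for the mean of $\mathsf{sign}(|T_0|-\beta/2)$ and for the means of all $\mathsf{sign}(T_u)$. The first mean is at least $3/4$ if $|\alpha|\ge\beta$, and at most $-3/4$ if $|\alpha|\le\beta/4$. Give up unless its answer is positive. If it is positive, then $|\alpha|>\beta/4$, so the answer for $\mathsf{sign}(T_u)$ has sign $y_{i,u}\,\mathsf{sign}(\alpha)$. Since $y_{i,0}=1$, these signs determine $K$. ■

**Lemma 8** *Consider $N$ independent tables, with their matrices $L$ fixed arbitrarily. Let $S\subseteq[N]$, and let the payloads $y,y'$ agree on the rows in $S$. Observe, for every table, the records of $S$ and $m$ independent hints. The distributions of this observation under $y$ and $y'$ are at total variation distance at most $2N^{-3/2}$.*

**Proof** It suffices to prove the bound when the exact values $w^t_S$ are observed. Fix one table and one $t$, and drop the superscript.

The vector $w$ is a centered Gaussian with covariance $\Sigma$, so $\mathbf E[\Sigma^{-1}w\,w^\top]=I$. For $i\notin S$, it follows that $(\Sigma^{-1}w)_i$ is a centered Gaussian independent of $w_S$. Clipping is odd, and therefore
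$$\mathbf E[\psi_i\mid w_S]=0\qquad\text{for } i\notin S.\tag{3}$$

The $m$ hints contain $mN(\lambda+1)\le N^2$ signs $g_{a,i,u}$ for this $t$, where $a\in[m]$. Given $w_S$, their density with respect to the uniform distribution is
$$\pi_y(g)=\mathbf E\Big[\prod_{a,i,u}\big(1+\rho\,y_{i,u}\psi_i\,g_{a,i,u}\big)\ \Big|\ w_S\Big].$$
Expand the product and put $x=N^2\rho=N^{-17}$. By (3), the constant and linear terms are the same for $y$ and $y'$. The other terms total at most $e^x-1-x\le x^2$ in absolute value. Also $\pi_{y'}\ge1-x\ge1/2$. The $\chi^2$-divergence, and hence the KL divergence, is therefore at most $(2x^2)^2/(1/2)=8N^{-68}$.

The law of $w_S$ does not depend on the payload, and the $Nk=N^{65}$ pairs of a table and an index $t$ are independent. The total KL divergence is thus at most $8N^{-3}$. Pinsker's inequality gives the claim. ■

**Proof of Theorem 3** Let $G(K)$ list the values of $F_K$ on its first inputs, to whatever length at most $n$ is needed. Security forces $\lambda=\omega(\log n)$, so there are enough inputs, and $G(K)$ is pseudorandom.

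*Construction.* Apply the scheme of Shamir (1979) to each bit of $s$, over a prime field of size between $N+1$ and $2N$. This gives shares $s_1,\dots,s_N$ such that any $p\Delta$ of them determine $s$, and the distribution of any $m=p\Delta-1$ of them does not depend on $s$.

For each *stage* $j\in[p]$, draw $N$ independent tables of order $(j-1)\Delta$ and independent keys $K_{1,j},\dots,K_{N,j}$. Let $W_{i,j}$ be the records of party $i$ in these tables. The payload of stage $j$ has rows $(1,K_{i,j})$. Define the ciphertexts
$$C_{i,j}=G(K_{i,j})\oplus(W_{i,j+1},K_{i,j+1})\quad(j<p),\qquad C_{i,p}=G(K_{i,p})\oplus s_i .$$
These choices fix $P_s$. A sample from $P_s$ consists of:

- all the matrices $L$ and all the ciphertexts, which are the same in every sample;
- a uniformly random $i\in[N]$ together with $W_{i,1},\dots,W_{i,p}$;
- a fresh hint for every table, using the payload of its stage.

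There are $pN^2(\lambda+1)k$ hint bits and $O(pN^2k\log N)$ other bits. A sample therefore has at most $N^{67}=o(n)$ bits.

Let $\mathcal E$ be the event that, for every $j$ and every $B$ of size $(j-1)\Delta$, some table of stage $j$ is good for $B$. By Lemma 6, $\mathcal E$ fails with probability at most $p2^N4^{-N}$. The map in the theorem is the construction above conditioned on $\mathcal E$.

*Recovery.* In the first round, read the matrices and ciphertexts with one query per bit. At the start of stage $j$, the algorithm holds a set $B$ of $(j-1)\Delta$ parties and, for each of them, a key from an earlier stage. Decrypting along the chain of ciphertexts gives $W_{i,j}$ for all $i\in B$.

In one round, ask the queries (1) for every table of stage $j$ in which $L_B$ has rank $b$. In the next round, apply Lemma 7 to each of these tables, each $I_l$ of size at least $k/N$, and each $i\notin B$. Every key obtained is correct, whether or not its table is good. Some table is good for $B$, so keys are obtained for at least $\Delta$ new parties. Add exactly $\Delta$ of them to $B$.

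After stage $p$, the algorithm decrypts $p\Delta$ shares and outputs $s$. It has used $1+2p\le R$ rounds and at most $N^{67}$ queries.

*Secrecy.* Removing the conditioning on $\mathcal E$ changes probabilities by at most $p2^{-N}$. Fix the indices in the $m$ samples, and let $S$ be the set of these indices.

For $0\le j\le p$, define the experiment $H_j$ by making two changes for all $i\notin S$ and $j'\le j$. The payload row of $i$ at stage $j'$ becomes zero, and $C_{i,j'}$ becomes a uniformly random string. Then $H_0$ is the real experiment. In $H_p$ only the shares of $S$ are used, so its distribution does not depend on $s$.

Let $H'_j$ be $H_{j-1}$ with the stage-$j$ payload rows outside $S$ set to zero. In both $H_{j-1}$ and $H_j'$, no ciphertext involves $W_{i,j}$ for $i\notin S$. The vectors $w^t$ of stage $j$ therefore enter only through the records of $S$ and the hints. Condition on the keys, the shares, the matrices, the uniformly random ciphertexts, and the tables and hints of the other stages. Lemma 8 then shows that $H_{j-1}$ and $H_j'$ are at distance at most $2N^{-3/2}$.

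In $H'_j$, a key $K_{i,j}$ with $i\notin S$ is used only to generate the pad of $C_{i,j}$. Replace these pads by uniform strings one at a time, which leads to $H_j$. Each replacement changes the acceptance probability of a polynomial-size circuit by $n^{-\omega(1)}$, since all other randomness can be fixed and the resulting bits wired into the circuit.

The total advantage is $O(pN^{-3/2})+n^{-\omega(1)}=O(1/N)$. ■

## Appendix C. Proof of Theorem 2

**Proof** Let $N$, $m$ and $G$ be as in App. B, with $G$ now producing $3\lambda$ bits. We use the commitment scheme of Naor (1991). Let $s=(\zeta,K,\omega_1,\dots,\omega_\lambda)$, where $\zeta\in\{0,1\}^{3\lambda}$ and $K,\omega_a\in\{0,1\}^\lambda$. Define
$$\mathrm{tag}(s)=\big(\zeta,\ (G(\omega_a)\oplus K_a\zeta)_{a\in[\lambda]}\big).$$
Call $s$ *binding* if $\zeta$ is not of the form $G(\omega)\oplus G(\omega')$. All but a $2^{-\lambda}$ fraction of the strings $s$ are binding, and the tag of a binding $s$ determines $K$.

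An input consists of a string $z$, a pair $(v,\theta)$ with $\theta\in\{-1,1\}$, and irrelevant variables. Let
$$f_s=\begin{cases}\theta F_K(v)&\text{if }z=\mathrm{tag}(s),\\-1&\text{otherwise,}\end{cases}$$
and let $\mathcal C=\{f_s:s\text{ binding}\}$.

If $v\in\{0,1\}^\lambda$ is written in binary, then $f_s$ depends on $O(\lambda^2)$ variables. To obtain conjunctions, restrict $v$ to $N^2$ values and write $(v,\theta)$ as an indicator vector of length $2N^2$. We then take $f_s$ to be the conjunction requiring that $z=\mathrm{tag}(s)$ and that every coordinate $(v,\theta)$ with $\theta F_K(v)=-1$ is zero. It agrees with the formula above on indicator vectors.

In either form, distinct members of $\mathcal C$ have disjoint sets of positive examples. If some member is positive on two points, then no member is positive on exactly one of them. Hence the VC dimension is 1.

The family $\mathcal F$ has one distribution for each binding $s$ and each possible $P_s$ from Theorem 3. In it, $z=\mathrm{tag}(s)$, the pair $(v,\theta)$ is uniform, and the irrelevant variables hold an independent sample from $P_s$, padded with zeros.

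On the support of such a distribution, every target in $\mathcal C$ equals either $f_s$ or the constant $-1$. The mean label is $0$ in the first case and $-1$ in the second. The SQ algorithm tells these cases apart with one extra query in its first round, and it recovers $s$ by Theorem 3. This proves part 1.

For part 2, choose $s$ uniformly, draw $P_s$, and take $f_s$ as the target. Give the learner $m-1$ examples, and test its hypothesis on one more. We make three changes to this experiment.

1. Replace the $m$ samples of $P_s$ by samples of $P_{0\cdots0}$. By Theorem 3, applied to each fixed $s$, the probability of a correct prediction changes by $O(1/N)$.
2. The seeds $\omega_a$ now appear only through $G(\omega_a)$. Replace these strings by uniform ones, at cost $n^{-\omega(1)}$. The tag becomes independent of $K$.
3. Replace $F_K$ by a random function, at cost $n^{-\omega(1)}$.

The test label is now an independent fair coin unless its $v$ occurred in training, which has probability at most $m/N^2\le1/N$. The expected error in the original experiment is therefore at least $1/2-O(1/N)$. Conditioning on $s$ being binding changes it by at most $2^{-\lambda}$. By averaging, some $f\in\mathcal C$ and $\mathcal D\in\mathcal F$ attain the bound. ■

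## Appendix D. Proof of Theorem 4

**Proof** Write each query as $\phi(x,y)=\phi_0(x)+y\,g(x)$, where $|g|\le1$. Whenever $\mathcal A$ is run on answers that may be invalid, we stop it at its time and query bounds.

*Part 1.* The argument follows the connection between refutation and learning (Vadhan, 2017; Kothari and Livni, 2018). Let $a=\lceil8\ln(2q+2)/\tau^2\rceil$. Given unlabeled points $U=(x_1,\dots,x_a)$, run $\mathcal A$ and answer each query by the average of $\phi_0$ over $U$. Let $\mathcal G(U)$ consist of the functions $g$ from its queries, its hypothesis if it outputs one, and their negations.

For every $f\in\mathcal C$, some member of $\mathcal G(U)$ has correlation at least $\tau$ with $f$ on $U$. Indeed, if no $\pm g$ does, then all the answers were valid for $f$ and the uniform distribution on $U$. The hypothesis then has correlation at least $1/2$. This step requires $\mathcal A$ to work over every distribution.

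Run the exponential weights forecaster along $U$ with the experts $\mathcal G(U)$. For gains in $[-1,1]$, its regret is at most $\sqrt{2a\ln(2q+2)}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Its predictions $\hat y_t\in[-1,1]$ therefore satisfy $\sum_tf(x_t)\hat y_t\ge\tau a/2$.

The prediction $\hat y_t$ does not use the label of $x_t$. A position $t$ and $a-1$ labeled examples thus define an efficiently computable weak hypothesis $x_t\mapsto\hat y_t$. If $t$ is uniform and the examples are drawn independently from any distribution $\mathcal D'$, its expected correlation with $f$ over $\mathcal D'$ is at least $\tau/2$. The correlation is therefore at least $\tau/4$ with probability at least $\tau/4$.

Now draw $M$ examples. For any reweighting of them, repeated trials find a weak hypothesis of correlation at least $\tau/4$ in expected polynomial time. Apply boosting (Schapire and Singer, 1999) with fixed step $\eta=\tau/4$. Each step multiplies the exponential loss by at most $\cosh\eta-\eta\sinh\eta\le1-\eta^2/2$. After $O(\log M/\tau^2)$ steps, the sign of the sum of the weak hypotheses is consistent with the sample.

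This hypothesis is computed by a fixed rule from a sequence of $\kappa=O(a\log M/\tau^2)$ sample points and $O(\kappa)$ further bits. A consistent hypothesis of this form has error $O(\kappa\log M/M)$ with probability at least $9/10$ (Littlestone and Warmuth, 1986). Hence $M=\tilde O(\log q/(\tau^4\epsilon))$ suffices. Stopping at ten times the expected running time adds at most $1/10$ to the failure probability.

*Part 2.* Maintain a function $\hat f:\{0,1\}^n\to[-1,1]$, initially zero. In each phase, run $\mathcal A$ and answer every query by an estimate of $\mathbf E[\phi_0+\hat fg]$ to within $\tau/2$, using fresh unlabeled examples. Then use one fresh batch of $O(\log(q/\tau)/\tau^2)$ labeled examples to estimate $\mathbf E[(f-\hat f)g]$ to within $\tau/8$ for all queries of the phase.

If all these estimates are at most $3\tau/8$ in absolute value, then the answers were valid, and we output the hypothesis of $\mathcal A$. Otherwise we have found a $g$, possibly after negation, with $\mathbf E[(f-\hat f)g]\ge\tau/4$. Replacing $\hat f$ by $\mathrm{clip}(\hat f+\tau g/4)$ decreases $\mathbf E[(f-\hat f)^2]$ by at least $\tau^2/16$. This quantity starts at $1$, so there are $O(1/\tau^2)$ phases. By Hoeffding's inequality and a union bound, all estimates are accurate with probability at least $2/3$. ■
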